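# Parametric Well-posedness for Weak Vector Equilibrium Problems and a Measure of Disconnectedness

Claude

*Autonomous unpublished manuscript*

**Abstract** The known metric characterizations of parametric well-posedness require the measure of noncompactness of a union of approximate solution sets, taken over a ball of parameters, to tend to zero. This paper gives tests based on the size of the gaps inside each individual set. In Banach spaces, under semicontinuity assumptions, well-posedness is characterized by nonempty bounded solution sets, a compactness condition on bounded sets, locally bounded gaps and a radial condition. The main theorem removes the radial condition for convex problems in reflexive spaces that satisfy a Gårding type inequality and whose parameters include all linear tilts. It requires that the space have dimension at most two, or that a sign condition or a local uniqueness condition hold at one place in the family. This proviso cannot be dropped in any Hilbert space of dimension at least three. In the same class, under a further uniform continuity assumption but without the proviso, unique well-posedness is equivalent to unique solvability. Neither monotonicity nor boundedness of the constraint sets is assumed.

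**Keywords** weak vector equilibrium problems, parametric well-posedness, metric characterizations, tilt perturbations, topological degree

**Mathematics Subject Classification** 49K40, 49J40, 90C31, 47H11

## 0 Introduction

Well-posedness asks that approximate solutions of nearby problems approach the solutions of a given problem. The notion goes back to Tykhonov [1], its metric characterization to Furi and Vignoli [2], and its parametric form to Zolezzi [3]. Fang et al. [4] carried these ideas over to scalar equilibrium problems. Bianchi et al. [5] gave sufficient conditions for concave vector problems. Ma et al. [6] proved that a family of weak vector equilibrium problems, with bounded constraint sets and a finite dimensional parameter, is well-posed exactly when its approximate solution sets $\Omega_p(\delta,\varepsilon)$ are nonempty and their measure of noncompactness tends to zero. They also showed that, for compact constraint sets in finite dimension, unique solvability implies well-posedness. Anh et al. [7] obtained sufficient conditions under relaxed semicontinuity, and Zhong et al. [8] studied stability on unbounded sets by recession cones. Dey et al. [9] extended the metric test to split problems and derived well-posedness from uniqueness for monotone problems in finite dimension. Stability results for $P_0$ and weakly univalent problems are given in [10, 11].

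The set $\Omega_p(\delta,\varepsilon)$ is a union over all parameters near $p$. On unbounded constraint sets, these metric tests therefore include a common a priori bound for the solutions of all nearby problems. Our aim is to derive that bound. We use a measure of disconnectedness, which is at most the diameter, vanishes on connected sets and carries no information about where a set lies. It is applied to one problem at a time, and it only has to stay locally bounded.

Theorem 2.1 contains the characterization of [6] and adds a test of this kind, which includes a condition along rays. Theorem 2.2, the main result, removes that condition for tilted convex families satisfying a Gårding type inequality. It does so in dimension at most two, and in every reflexive space when a sign or local uniqueness condition holds at one place in the family. Theorem 2.3 treats unique solvability in the same class under a uniform continuity assumption.

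The method is related to Whyburn's question [12] whether a continuous surjection of $\mathbb R^n$ with compact connected fibres is proper. The answer is yes in the plane [12, 13] and no in $\mathbb R^3$ [14]. Väisälä and Soloway showed that acyclicity assumptions on the fibres restore properness; see the survey [15] for this circle of ideas. We use the theorems of Pettey [13] and Bing [14] directly. To our knowledge, this connection has not been used before in the study of well-posedness.

## 1 Preliminaries and definitions

Let $X$ be a real Banach space with closed unit ball $B$, and let $P$ be a normed space with closed balls $B(p,\delta)$. Let $Y$ be a real Hausdorff topological vector space ordered by a closed convex pointed cone $C$, and fix a nonzero $c\in\operatorname{int}C$. We are given a set $E\subset X$, nonempty sets $A(p)\subset E$ and a mapping $F:P\times E\times E\to Y$. The problem $(\mathrm{WVEP})_p$ is to find $x\in A(p)$ with
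$$F(p,x,y)\notin-\operatorname{int}C,\quad\forall y\in A(p).$$
Its solution set is $S(p)$. We call $p$ *solvable* if $S(p)\neq\emptyset$, and put $m(p)=\inf\{\|x\|:x\in S(p)\}$.

**Definition 1.1** A mapping $f$ into $Y$ is *$-C$-continuous* if, for every point $u_0$ and every neighborhood $V$ of $0$, we have $f(u)\in f(u_0)+V-C$ for $u$ near $u_0$. It is *$C$-convex* if $f(tu+(1-t)v)\in tf(u)+(1-t)f(v)-C$ for $t\in[0,1]$. The mapping $A$ is *lower semicontinuous* if, whenever $p_n\to p$ and $y\in A(p)$, there are $y_n\in A(p_n)$ with $y_n\to y$.

**Definition 1.2** The *measure of noncompactness* $\mu(M)$ of $M\subset X$ is the infimum of the $r>0$ such that finitely many sets of diameter at most $r$ cover $M$. It equals $+\infty$ for unbounded $M$.

**Definition 1.3** The *measure of disconnectedness* $\gamma(M)$ is the infimum of the $r>0$ such that any two points of $M$ are joined by a finite chain $x_0,\dots,x_l$ in $M$ with $\|x_j-x_{j-1}\|\le r$ for all $j$. We put $\gamma(\emptyset)=0$.

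This is a quantitative form of the classical notion of chain connectedness. We have $\gamma(M)\le\operatorname{diam}M$, and $\gamma(M)=0$ if $M$ is connected.

**Lemma 1.1** [16] Let $D$ be a nonempty closed convex subset of a reflexive Banach space. Let $h:D\times D\to\mathbb R$ be continuous and convex in its second variable, with $h(x,x)=0$ and $h(x,y)+h(y,x)\le0$. Suppose that, for some $a\in D$, $h(x,a)/\|x-a\|\to-\infty$ as $\|x\|\to\infty$ in $D$. Then some $x\in D$ satisfies $h(x,y)\ge0$ for all $y\in D$.

We use the Leray–Schauder degree with its normalization, existence, excision and homotopy properties [17]. The next fact is also standard.

**Lemma 1.2** Let $\Psi$ be a continuous compact perturbation of the identity of a Banach space, injective on the closure of an open ball $U$ centered at $w$. Then $\deg(\Psi,U,\Psi(w))$ is odd.

**Proof** The homotopy $\Psi(w+\frac{u}{1+t})-\Psi(w-\frac{tu}{1+t})$, $t\in[0,1]$, vanishes only at $u=0$. It joins $\Psi(w+u)-\Psi(w)$ to an odd mapping, so Borsuk's theorem [17] applies. ∎

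**Lemma 1.3** [13] A continuous bijection from a connected, locally connected, locally compact space onto $\mathbb R^2$ is a homeomorphism.

Taking the product with $\mathbb R$ shows that the same holds for bijections onto $\mathbb R$.

**Lemma 1.4** [14] There is a continuous surjection $T_0:\mathbb R^3\to\mathbb R^3$ such that every fibre is compact and connected, but the inverse image of some compact set is not compact.

## 2 Well-posedness for weak vector equilibrium problems

Throughout this section we assume:

**(H0)** $A$ is lower semicontinuous and has closed graph, and $F$ is $-C$-continuous.

Following [6], for $\delta,\varepsilon\ge0$ we put
$$\Omega_p(\delta,\varepsilon)=\bigcup_{p'\in B(p,\delta)}\{x\in A(p'):F(p',x,y)+\varepsilon c\notin-\operatorname{int}C,\ \forall y\in A(p')\}.$$
These sets increase with $\delta$ and $\varepsilon$. The set $\Omega_p(0,\varepsilon)$ involves only the problem $(\mathrm{WVEP})_p$, and $\Omega_p(0,0)=S(p)$.

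**Definition 2.1** A sequence $\{x_n\}$ is an *approximating sequence* for $p$ if $x_n\in\Omega_{p_n}(0,\varepsilon_n)$ for some $p_n\to p$ and $\varepsilon_n\to0^+$.

**Definition 2.2** The family $\{(\mathrm{WVEP})_p:p\in P\}$ is *well-posed at $p$* if $S(p)\ne\emptyset$ and every approximating sequence for $p$ has a subsequence converging to a point of $S(p)$. It is *parametric well-posed* if this holds at every $p$. It is *parametric uniquely well-posed* if, in addition, every $S(p)$ is a singleton.

We consider the following conditions at a point $p$.

**(T1)** $S(p)$ is nonempty and bounded.

**(T2)** For every $R>0$, $\mu(\Omega_p(\delta,\varepsilon)\cap RB)\to0$ as $(\delta,\varepsilon)\to(0,0)$.

**(T3)** The numbers $\gamma(\Omega_{p'}(0,\varepsilon))$ are bounded for $(p',\varepsilon)$ near $(p,0)$ with $\varepsilon>0$.

**(T3′)** The numbers $\gamma(S(p'))$ are bounded for $p'$ near $p$.

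**(T4)** $\liminf_{t\to0^+}m(p+tv)<\infty$ for every $v\in P$.

Condition (T2) always holds when $\dim X<\infty$. The first lemma collects routine facts of Furi–Vignoli type.

**Lemma 2.1** (a) The limit of a convergent approximating sequence for $p$ lies in $S(p)$.

(b) (T2) holds at $p$ if and only if every bounded approximating sequence for $p$ has a convergent subsequence.

(c) The family is well-posed at $p$ if and only if $S(p)\neq\emptyset$, (T2) holds at $p$, and $\Omega_p(\delta,\varepsilon)$ is bounded for some $\delta,\varepsilon>0$. This is also equivalent to
$$\Omega_p(\delta,\varepsilon)\ne\emptyset\ \ \forall\delta,\varepsilon>0,\qquad \mu(\Omega_p(\delta,\varepsilon))\to0\ \text{ as }(\delta,\varepsilon)\to(0,0).\tag{1}$$

**Proof** (a) Let $x_n\in\Omega_{p_n}(0,\varepsilon_n)$ converge to $x$. Then $x\in A(p)$. If $x\notin S(p)$, there are $y\in A(p)$ and $t>0$ with $F(p,x,y)+2tc\in-\operatorname{int}C$. Choose $y_n\in A(p_n)$ with $y_n\to y$. Since $tc-C$ is a neighborhood of $0$, for large $n$ we have $F(p_n,x_n,y_n)\in F(p,x,y)+tc-C$ and $\varepsilon_n\le t$. Hence $F(p_n,x_n,y_n)+\varepsilon_nc\in-\operatorname{int}C$, a contradiction.

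(b) Given $\delta,\varepsilon>0$, all but finitely many terms of an approximating sequence in $RB$ lie in $\Omega_p(\delta,\varepsilon)\cap RB$. Under (T2), its range therefore has $\mu=0$ and is relatively compact.

Conversely, assume the subsequence property. By (a), $S_R=S(p)\cap RB$ is compact. For each $\eta>0$ we have $\Omega_p(1/n,1/n)\cap RB\subset S_R+\eta B$ for large $n$, since otherwise some approximating sequence in $RB$ would have no cluster point in $S_R$. As $\mu(S_R+\eta B)\le2\eta$, (T2) follows.

(c) Suppose the family is well-posed at $p$. Then there is no sequence $x_n\in\Omega_p(1/n,1/n)$ with $\|x_n\|\ge n$, so one of these sets is bounded. Also (T2) holds by (b). Together with $S(p)\ne\emptyset$, these two properties give (1).

Finally, (1) implies (T2) and the boundedness of all approximating sequences. By (a) and (b), each of them has a subsequence converging to a point of $S(p)$. At least one such sequence exists, so $S(p)\ne\emptyset$. ∎

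The next lemma says that a nearby solution set cannot be partly close to $S(p)$ and partly far from it. For connected sets the argument is familiar (see [18, Chapter 4]).

**Lemma 2.2** Suppose that (T1), (T2) and one of (T3), (T3′) hold at $p$. Fix $R>\sup_{x\in S(p)}\|x\|$, and call a parameter $p'$ *inner* if $S(p')\cap RB\ne\emptyset$. Then there are $\delta,\varepsilon>0$ with the following properties.

(a) If $p'\in B(p,\delta)$ is inner, then $S(p')\subset\operatorname{int}RB$. Under (T3) we even have $\Omega_{p'}(0,\varepsilon)\subset\operatorname{int}RB$.

(b) Suppose that $p_n\to p'$ in $B(p,\delta)$, that $\sup_n m(p_n)<\infty$, and that (T2) holds at $p'$. Then, for all large $n$, $p_n$ is inner if and only if $p'$ is inner.

**Proof** Let $r$ exceed the bound in (T3) or (T3′). By Lemma 2.1(a) and (b), for small $\delta,\varepsilon>0$ the set $\Omega_p(\delta,\varepsilon)$ misses the shell $\{R\le\|x\|\le R+r\}$. A chain in $\Omega_p(\delta,\varepsilon)$ that starts in $RB$ and has steps of length at most $r$ thus stays in $\operatorname{int}RB$. Applying this to chains in $\Omega_{p'}(0,\varepsilon)$ or in $S(p')$ proves (a).

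For (b), choose a bounded sequence $x_n\in S(p_n)$. Every subsequence has a further subsequence converging to some $x\in S(p')$. If $p'$ is inner, then $\|x\|<R$, so $p_n$ is eventually inner along it. If $p'$ is not inner, then $\|x\|>R$, so by (a) $p_n$ is eventually not inner along it. ∎

Our first characterization needs no convexity.

**Theorem 2.1** Under (H0), the following statements are equivalent:

(i) the family is parametric well-posed;

(ii) condition (1) holds at every $p\in P$;

(iii) conditions (T1), (T2), (T3) and (T4) hold at every $p\in P$.

**Proof** Lemma 2.1(c) gives the equivalence of (i) and (ii). It also shows that (i) implies (iii): all parameters are solvable, (T2) holds, and for each $p$ some $\Omega_p(\delta,\varepsilon)$ with $\delta,\varepsilon>0$ is bounded.

Assume (iii). Fix $p$ and take $R,\delta,\varepsilon$ from Lemma 2.2. For $p'\in B(p,\delta)$, put $p_t=p+t(p'-p)$ and
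$$\tau=\sup\{t\in[0,1]:p_t\text{ is inner}\}.$$
The set in braces contains $0$. Since $m\le R$ at inner parameters, Lemma 2.2(b) shows that $p_\tau$ is inner. If $\tau<1$, then (T4) at $p_\tau$ gives $t_n\to\tau^+$ with $m(p_{t_n})$ bounded. By Lemma 2.2(b), $p_{t_n}$ is inner for large $n$, contrary to the definition of $\tau$.

Hence every $p'\in B(p,\delta)$ is inner. By Lemma 2.2(a), $\Omega_p(\delta,\varepsilon)\subset RB$, and Lemma 2.1(c) gives (i). ∎

**Remark 2.1** The equivalence of (i) and (ii) is [6, Theorem 2.2] without the assumptions that $P$ is finite dimensional and $A(p)$ is bounded. Removing them is routine; the new part is (iii). Under the assumptions of [6], $A$ is locally bounded, so (T3) is automatic and (T4) follows from solvability.

Among these conditions, only (T4) prevents the whole set $S(p')$ from moving to infinity as $p'\to p$. In general it cannot be omitted.

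**Example 2.1** Let $X=Y=P=A(p)=\mathbb R$, $C=\mathbb R_+$ and $F(p,x,y)=(x^2+p^2)(1-px)(y-x)$. Then $\Omega_p(0,\varepsilon)=S(p)$, with $S(0)=\{0\}$ and $S(p)=\{1/p\}$ for $p\ne0$. Conditions (T1), (T2) and (T3) hold everywhere, but the family is not well-posed at $0$.

We now turn to families that contain their linear perturbations.

**Definition 2.3** The family is *tilted* if $P=\Lambda\times X^*$ with the maximum norm, where $\Lambda$ is a normed space, and for $p=(\lambda,q)$,
$$A(p)=A(\lambda),\qquad F(p,x,y)=G(\lambda,x,y)-\langle q,y-x\rangle c.$$

In the hypotheses below, $Y$ carries the order unit norm $\|z\|_c=\inf\{t>0:tc\pm z\in C\}$, and $L(X,Y)$ carries the associated operator norm.

**(H1)** $X$ is reflexive, and $E$ and all $A(\lambda)$ are closed and convex. The mapping $A$ is lower semicontinuous. If $\lambda_n\to\lambda$ and $x_n\in A(\lambda_n)$ converges weakly to $x$, then $x\in A(\lambda)$.

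**(H2)** $G(\lambda,x,x)=0$, and $G(\lambda,x,\cdot)$ is continuous and $C$-convex. The mapping $G(\cdot,\cdot,y)$ is continuous at each point of $\Lambda\times E$, uniformly for $y$ in bounded subsets of $E$.

**(H3)** There are $\kappa>0$, $s>1$ and a continuous mapping $K:\Lambda\times E\to L(X,Y)$ satisfying the Gårding type inequality
$$G(\lambda,x,y)+G(\lambda,y,x)\in\big(K(\lambda,x)-K(\lambda,y)\big)(x-y)-\kappa\|x-y\|^sc-C.$$
Moreover, $\{K(\lambda_n,x_n)\}$ has a convergent subsequence whenever $\{\lambda_n\}$ converges and $\{x_n\}$ is bounded.

Some statements also use the following hypothesis.

**(H4)** $\|K(\lambda_n,x_n)-K(\lambda_n,y_n)\|\to0$ whenever $\{\lambda_n\}$ converges and $\|x_n-y_n\|\to0$.

Note that (H1) and (H2) imply (H0).

**Remark 2.2** Hypothesis (H3) does not force monotonicity. Let $X$ be Euclidean and $G=G_0+T(\lambda,x)(y-x)$. Here $T:\Lambda\times E\to L(X,Y)$ is an arbitrary continuous mapping, and $G_0$ satisfies (H2) and is monotone, that is, $G_0(\lambda,x,y)+G_0(\lambda,y,x)\in-C$. Then (H3) holds with $\kappa=1$, $s=2$ and $K(\lambda,x)=\langle x,\cdot\rangle c-T(\lambda,x)$. If $T$ is Lipschitz in $x$, locally uniformly in $\lambda$, then (H4) holds as well. In infinite dimension, (H3) describes compact perturbations of uniformly monotone problems.

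We reduce a tilted family to a family of equations, in the spirit of Minty's parametrization [19] and Robinson's normal map [20]. Let $\Xi$ be the convex set of linear functionals $\xi$ on $Y$ with $\xi\ge0$ on $C$ and $\xi(c)=1$. Then $|\xi(z)|\le\|z\|_c$, and $\Xi$ is weak* compact. We give $\Xi$ the weak* topology if $\dim X<\infty$, and the dual norm topology otherwise.

For $\theta=(\lambda,\xi)\in\Lambda\times\Xi$ and $p=(\lambda,q)$, put
$$k_\theta(x)=\xi\circ K(\lambda,x),\qquad g_\theta(x,y)=\xi G(\lambda,x,y)+\langle k_\theta(x),y-x\rangle,$$
$$S(p;\xi)=\{x\in A(\lambda):\xi F(p,x,y)\ge0,\ \forall y\in A(\lambda)\}.$$
Weak* convergence in $\Xi$ is uniform on compact subsets of $Y$. Hence $k_\theta(x)\in X^*$ is continuous in $(\theta,x)$ in both cases. By (H3),
$$g_\theta(x,y)+g_\theta(y,x)\le-\kappa\|x-y\|^s.\tag{2}$$
Since $g_\theta(a,\cdot)$ has a continuous affine minorant on $E$, it follows that, for each $a\in E$,
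$$g_\theta(x,a)/\|x-a\|\to-\infty\quad\text{as }\|x\|\to\infty.\tag{3}$$

**Lemma 2.3** Let the family be tilted and satisfy (H1)–(H3).

(a) A point $x\in A(\lambda)$ lies in $\Omega_p(0,\varepsilon)$ if and only if some $\xi\in\Xi$ satisfies $\xi F(p,x,y)\ge-\varepsilon$ for all $y\in A(\lambda)$. In particular, $S(p)=\bigcup_{\xi\in\Xi}S(p;\xi)$.

(b) For every $\theta$ and $w\in X^*$ there is exactly one point $x=J(\theta,w)\in A(\lambda)$ with
$$g_\theta(x,y)\ge\langle w,y-x\rangle,\quad\forall y\in A(\lambda).\tag{4}$$
If $x\in A(\lambda)$ satisfies (4) with $\varepsilon\ge0$ subtracted from the right side, and $x'=J(\theta,w')$, then
$$\kappa\|x-x'\|^s\le\|w-w'\|\,\|x-x'\|+\varepsilon.\tag{5}$$

(c) $J$ is continuous on $\Lambda\times\Xi\times X^*$.

**Proof** (a) If $x\in\Omega_p(0,\varepsilon)$, the open convex set $F(p,x,A(\lambda))+\varepsilon c+\operatorname{int}C$ does not contain $0$. So some continuous linear functional is positive on it. This functional is nonnegative on $C$ and positive at $c$, and normalizing it gives $\xi$. The converse holds because every $\xi\in\Xi$ is negative on $-\operatorname{int}C$.

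(b) Existence follows from (2), (3) and Lemma 1.1. Add the inequality for $x$ at $y=x'$ to the inequality for $x'$ at $y=x$, and use (2). This gives (5), and hence uniqueness.

(c) Suppose that $J$ is discontinuous at $(\theta,w)$, and let $x=J(\theta,w)$. For some $\eta>0$, every neighborhood of $(\theta,w)$ contains a point where $\|J-x\|>2\eta$. After decreasing $\eta$, the set
$$Q=G(\lambda,x,E\cap(x+2\eta B))\cup K(\lambda,x)(B)$$
is bounded, and it is compact if $\dim X<\infty$. We can therefore choose $\theta_n=(\lambda_n,\xi_n)$ and $w_n$ such that $\lambda_n\to\lambda$, $w_n\to w$, $\xi_n\to\xi$ uniformly on $Q$, and $x_n=J(\theta_n,w_n)$ satisfies $\|x_n-x\|>2\eta$.

Put $h_n(u,v)=g_{\theta_n}(u,v)-\langle w_n,v-u\rangle$, and define $h$ in the same way from $(\theta,w)$. Take $a_n\in A(\lambda_n)$ with $a_n\to x$. For large $n$ we have $t_n=\eta/\|x_n-a_n\|<1$, and
$$z_n=a_n+t_n(x_n-a_n)\in A(\lambda_n)\cap(x+2\eta B).$$
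Since $h_n(x_n,a_n)\ge0$, convexity and (2) give
$$h_n(a_n,z_n)\le t_nh_n(a_n,x_n)\le-t_n\kappa\|x_n-a_n\|^s\le-\kappa\eta^s.$$
By (H2), the continuity of $K$ and the choice of $Q$, we have $h_n(a_n,z_n)-h(x,z_n)\to0$. By (H1), a subsequence of $\{z_n\}$ converges weakly to some $z\in A(\lambda)$. The function $h(x,\cdot)$ is weakly lower semicontinuous on $E$, so $h(x,z)\le-\kappa\eta^s$. This contradicts (4). ∎

Define
$$\Psi_\theta(w)=w-k_\theta(J(\theta,w)),\qquad w\in X^*.$$
A point $x$ lies in $S((\lambda,q);\xi)$ exactly when $x=J(\theta,q+k_\theta(x))$. Consequently
$$J(\theta,w)\in S(\lambda,\Psi_\theta(w)),\qquad \Psi_\theta^{-1}(q)=\{q+k_\theta(x):x\in S((\lambda,q);\xi)\}.\tag{6}$$

Suppose that $\theta_n$ converges in norm and $\{w_n\}$ is bounded. Then $\{J(\theta_n,w_n)\}$ is bounded, by (5) and the continuity of $J(\cdot,0)$. By (H3), $\{w_n-\Psi_{\theta_n}(w_n)\}$ has a convergent subsequence. Thus $\Psi_\theta$ is a compact perturbation of the identity, and moving $\theta$ along a segment gives a compact homotopy.

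If $S(\lambda,q)$ is bounded, then so is $\Psi_\theta^{-1}(q)$, and we define
$$i(\theta,q)=\deg(\Psi_\theta,U,q),$$
where $U$ is any open ball containing $\Psi_\theta^{-1}(q)$.

**Lemma 2.4** Let the family be tilted and satisfy (H1)–(H3), and let $p=(\lambda,q)$.

(a) Suppose that $S(p)$ is bounded and $i((\lambda,\xi),q)\ne0$ for some $\xi$. If $p_n\to p$, then along a subsequence there are $x_n\in S(p_n)$ converging to a point of $S(p)$.

(b) Suppose that (H4) holds. For each approximating sequence $\{x_n\}$ for $p$, there are $\bar p_n\to p$ and $\bar x_n\in S(\bar p_n)$ with $\|x_n-\bar x_n\|\to0$.

(c) If $X$ or $Y$ is finite dimensional, then (T2) holds at $p$.

**Proof** (a) Let $\theta=(\lambda,\xi)$, and let $U$ be an open ball containing $\Psi_\theta^{-1}(q)$. Suppose that $(\lambda_n,q_n)\to p$, $w_n\in\operatorname{cl}U$ and $\Psi_{(\lambda_n,\xi)}(w_n)=q_n$. By the compactness noted above, a subsequence of $\{w_n\}$ converges, and its limit lies in $\Psi_\theta^{-1}(q)\subset U$.

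It follows that $\Psi_{(\lambda',\xi)}\neq q'$ on the boundary of $U$ for all $(\lambda',q')$ in some ball around $p$. By homotopy along segments, $\deg(\Psi_{(\lambda',\xi)},U,q')\ne0$ on that ball. So for the given $p_n=(\lambda_n,q_n)$, points $w_n$ as above exist for large $n$. Take $x_n=J((\lambda_n,\xi),w_n)$ along a subsequence on which $w_n$ converges.

(b) Let $x_n\in\Omega_{(\lambda_n,q_n)}(0,\varepsilon_n)$, and choose $\xi_n$ by Lemma 2.3(a). Put
$$\theta_n=(\lambda_n,\xi_n),\qquad w_n=q_n+k_{\theta_n}(x_n),\qquad \bar x_n=J(\theta_n,w_n).$$
By (5), $\kappa\|x_n-\bar x_n\|^s\le\varepsilon_n$. By (6), $\bar x_n\in S(\lambda_n,\bar q_n)$ with $\bar q_n=q_n+k_{\theta_n}(x_n)-k_{\theta_n}(\bar x_n)$. By (H4), $\bar q_n\to q$.

(c) Only the case $\dim Y<\infty$ needs proof. Let $\{x_n\}$ be a bounded approximating sequence, and keep the notation of (b). Along a subsequence, $\xi_n$ and $K(\lambda_n,x_n)$ converge in norm. Then $w_n$ and $\bar x_n$ converge. Since $\kappa\|x_n-\bar x_n\|^s\le\varepsilon_n$, so does $x_n$. Apply Lemma 2.1(b). ∎

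The following theorem is the main result. It shows that no condition on the location of the solution sets is needed.

**Theorem 2.2** Let the family be tilted and satisfy (H1)–(H3). Assume one of the following:

(i) there are $p_0=(\lambda_0,q_0)$, $\xi\in\Xi$ and $a\in A(\lambda_0)$ such that $\xi F(p_0,x,a)\le0$ for all $x\in A(\lambda_0)$ of sufficiently large norm;

(ii) there are $\lambda_0$, $\xi\in\Xi$ and an open set $V\subset X^*$ such that $S((\lambda_0,q);\xi)$ has at most one point for every $q\in V$, and is nonempty for some $q\in V$;

(iii) $\dim X\le2$ and every parameter is solvable.

Then the family is well-posed at every solvable parameter if and only if (T1), (T2) and (T3) hold at every solvable parameter. In particular, it is parametric well-posed if and only if these three conditions hold at every $p\in P$.

In both equivalences, (T2) may be omitted if $X$ or $Y$ is finite dimensional, and (T3) may be replaced by (T3′) if (H4) holds.

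**Proof** The necessity of all the conditions follows from Lemma 2.1(c), and the statement about (T2) follows from Lemma 2.4(c).

For sufficiency, assume (T1), (T2) and (T3), or (T1), (T2) and (T3′), at every solvable parameter. Lemma 2.2 then applies at each such parameter. We prove the following claim.

*Claim.* For each solvable $p$, all parameters close enough to $p$ are inner in the sense of Lemma 2.2 at $p$.

*Step 1. The degree is the same for all solutions.* Every $S(p)$ is bounded, possibly empty. So
$$D(\theta,w)=i(\theta,\Psi_\theta(w))$$
is defined on the convex set $\Lambda\times\Xi\times X^*$. Let $(\theta_t,w_t)$, $t\in[0,1]$, be a segment in this set, with $\theta_t=(\lambda_t,\xi_t)$. Put
$$q_t=\Psi_{\theta_t}(w_t),\qquad p_t=(\lambda_t,q_t),\qquad x_t=J(\theta_t,w_t).$$
These depend continuously on $t$, and $x_t\in S(p_t)$ by (6).

Fix $\tau\in[0,1]$, and take $R,\delta$ from Lemma 2.2 at $p_\tau$. For $t$ near $\tau$ we have $p_t\in B(p_\tau,\delta)$ and $\|x_t\|<R$. Hence $p_t$ is inner, and the whole set $S(p_t)$ lies in $RB$. By (6) and (H3), the sets $\Psi_{\theta_t}^{-1}(q_t)$ lie in one ball for these $t$. By homotopy invariance, $D(\theta_t,w_t)$ is constant near $\tau$. Therefore $D$ is constant on every segment, and so has a single value $D_0$.

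*Step 2. The claim under (i) or (ii).* Assume (i), and let $\theta=(\lambda_0,\xi)$. Suppose that
$$w-t\,k_\theta(J(\theta,w))=q_0\tag{7}$$
for some $t\in[0,1]$, and let $x=J(\theta,w)$. Taking $y=a$ in (4) gives
$$t\,\xi F(p_0,x,a)+(1-t)\big[g_\theta(x,a)-\langle q_0,a-x\rangle\big]\ge0.$$
For large $\|x\|$, the first term is nonpositive by (i) and the bracket is negative by (3). This bounds $x$ uniformly for $t<1$. For $t=1$, the point $x$ lies in the bounded set $S(p_0)$. By (H3), the solutions $w$ of (7) are therefore bounded uniformly in $t$. Thus $i(\theta,q_0)=1$. In particular $\Psi_\theta(w)=q_0$ for some $w$, and $D_0=D(\theta,w)=1$.

Now assume (ii), and again let $\theta=(\lambda_0,\xi)$. By (6), $\Psi_\theta$ is injective on the nonempty open set $\Psi_\theta^{-1}(V)$. For $w$ in this set, the fibre through $w$ is $\{w\}$. By excision and Lemma 1.2, $D_0=D(\theta,w)$ is odd.

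In both cases $D_0\ne0$. Let $p=(\lambda,q)$ be solvable. By Lemma 2.3(a) and (6), $q=\Psi_{(\lambda,\xi')}(w)$ for some $\xi'$ and $w$, so $i((\lambda,\xi'),q)=D_0\ne0$. By Lemma 2.4(a), every sequence converging to $p$ contains inner parameters. This proves the claim.

*Step 3. Under (iii), $m(\lambda,\cdot)$ is locally bounded for each fixed $\lambda$.* We may assume $\dim X\in\{1,2\}$. The mapping
$$\pi:\Xi\times X^*\to X^*,\qquad\pi(\xi,w)=\Psi_{(\lambda,\xi)}(w),$$
is continuous. It is onto because every parameter is solvable. Let $Z$ be the set $X^*$ with the quotient topology defined by $\pi$. The identity $Z\to X^*$ is a continuous bijection. The space $Z$ is connected and locally connected, since it is a quotient of a convex subset of a locally convex space.

We show that $Z$ is locally compact. Fix $q$, take $R,\delta$ from Lemma 2.2 at $(\lambda,q)$, and put
$$N=\{q':\|q'-q\|\le\delta,\ (\lambda,q')\text{ is inner}\},\qquad N_0=\{q'\in N:\|q'-q\|<\delta\}.$$
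By (6) and Lemma 2.2(a),
$$\pi^{-1}(N)=\{(\xi,w):\|\pi(\xi,w)-q\|\le\delta,\ \|J((\lambda,\xi),w)\|\le R\},$$
and $\pi^{-1}(N_0)$ is given by the corresponding strict inequalities. So $N_0$ is open in $Z$, and it contains $q$. The set $\pi^{-1}(N)$ is closed, and on it
$$w=\pi(\xi,w)+k_{(\lambda,\xi)}\big(J((\lambda,\xi),w)\big)$$
is bounded. Since $\Xi$ is compact and $\dim X^*<\infty$, the set $\pi^{-1}(N)$ is compact. Thus $N$ is a compact neighborhood of $q$ in $Z$.

By Lemma 1.3, the identity $Z\to X^*$ is a homeomorphism. Hence $N$ is a neighborhood of $q$ in $X^*$, and $m(\lambda,\cdot)\le R$ on it.

*Step 4. The claim under (iii).* Fix $p=(\lambda,q)$, and take $R,\delta$ from Lemma 2.2 at $p$. Let $\|\lambda'-\lambda\|\le\delta$. By Step 3 and Lemma 2.2(b), the set of $q'$ for which $(\lambda',q')$ is inner is both open and closed in the ball $\{\|q'-q\|\le\delta\}$. So it is empty or the whole ball.

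Choose $\xi,w$ with $\Psi_{(\lambda,\xi)}(w)=q$. For $\lambda'$ near $\lambda$, the point $q'=\Psi_{(\lambda',\xi)}(w)$ lies in this ball and $\|J((\lambda',\xi),w)\|<R$. By (6), $(\lambda',q')$ is inner. For these $\lambda'$ the set is therefore the whole ball, which proves the claim.

*Step 5. Conclusion.* Let $p$ be solvable. By the claim, we may decrease $\delta$ so that every parameter in $B(p,\delta)$ is inner. Under (T3), Lemma 2.2(a) gives $\Omega_p(\delta,\varepsilon)\subset RB$, so every approximating sequence for $p$ is bounded. Under (T3′) and (H4), it gives $S(p')\subset RB$ for $p'\in B(p,\delta)$, and Lemma 2.4(b) yields the same conclusion. By Lemma 2.1(a) and (b), the family is well-posed at $p$. ∎

**Remark 2.3** Conditions (i) and (ii) concern a single value $\lambda_0$. Condition (i) holds if one set $A(\lambda_0)$ is bounded. It also holds if one bifunction $G(\lambda_0,\cdot,\cdot)$ is monotone: by (6) there are $q_0$, $\xi$ and $a\in S(p_0;\xi)$, and then $\xi F(p_0,x,a)\le-\xi F(p_0,a,x)\le0$ on $A(\lambda_0)$. The other members of the family may be nonmonotone and noncoercive, with unbounded constraint sets. On the other hand, the results for monotone or concave problems in [5, 9] and [6, Theorem 2.5] do not involve tilts, and we do not claim that Theorem 2.2 contains them.

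Under (H4), and with $X$ or $Y$ finite dimensional, the test involves only the exact solution sets.

**Corollary 2.1** Let the family be tilted and satisfy (H1)–(H4), with $X$ or $Y$ finite dimensional. Assume that $\dim X\le2$, or that (i) or (ii) of Theorem 2.2 holds. Then the family is parametric well-posed if and only if every $S(p)$ is nonempty and $p\mapsto\operatorname{diam}S(p)$ is locally bounded. It is also parametric well-posed whenever every $S(p)$ is nonempty, bounded and connected.

**Proof** Necessity follows from Lemma 2.1(c). Each of the two sufficient conditions implies (T1) and (T3′) at every $p$, so Theorem 2.2 applies. ∎

For unique solutions, no restriction on the dimensions and no condition (T2) are needed. The next result is a counterpart of [6, Theorem 2.3] for noncompact constraint sets. Its proof adapts the degree proof of invariance of domain [17].

**Theorem 2.3** A tilted family satisfying (H1)–(H4) is parametric uniquely well-posed if and only if $(\mathrm{WVEP})_p$ has exactly one solution for every $p\in P$.

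**Proof** Necessity is part of the definition. Suppose that $S(p)=\{x_p\}$ for all $p$. Fix $p=(\lambda,q)$, choose $\xi$ with $x_p\in S(p;\xi)$, and let $\theta=(\lambda,\xi)$. By (6), $\Psi_\theta$ is injective and takes the value $q$. By Lemma 1.2, $i(\theta,q)$ is odd. Lemma 2.4(a) now shows that $x_{p'}\to x_p$ as $p'\to p$. By Lemma 2.4(b), every approximating sequence for $p$ converges to $x_p$. ∎

We end with three examples on the role of the assumptions. All are tilted families with $Y=\mathbb R$, $C=\mathbb R_+$, $c=1$ and $A(\lambda)=E=X$. The first shows that the bound $\dim X\le2$ in Theorem 2.2(iii) is sharp.

**Example 2.2** Let $X$ be a Hilbert space of dimension at least three, written as $X=\mathbb R^3\oplus H$ and identified with its dual. With $T_0$ from Lemma 1.4, put $T(u,v)=(T_0u,v)$. Let $\Lambda=\{0\}$ and $G(x,y)=\langle Tx,y-x\rangle$. Then (H1)–(H3) hold with $\kappa=1$, $s=2$ and $K(u,v)=(u-T_0u,0)$.

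For every $q$ and $\varepsilon\ge0$, the set $\Omega_q(0,\varepsilon)=T^{-1}(q)$ is nonempty, compact and connected. So (T1) and (T3) hold everywhere, and (T2) holds by Lemma 2.4(c). However, there are $u_n$ with $\|u_n\|\to\infty$ such that $T_0u_n$ converges to some $\bar q$. The points $(u_n,0)$ form an approximating sequence for $(\bar q,0)$ with no convergent subsequence.

**Example 2.3** Condition (T3) cannot be omitted from Theorem 2.2. Let $X=\Lambda=\mathbb R$ and $G(\lambda,x,y)=(x+\lambda x^3)(y-x)$. Hypotheses (H1)–(H3) hold by Remark 2.2, and every $S(\lambda,q)$ is nonempty and finite. But $|\lambda|^{-1/2}\in S(\lambda,0)$ for $\lambda<0$, so the family is not well-posed at $(0,0)$.

**Example 2.4** Hypothesis (H4) is needed both in Theorem 2.3 and for the use of (T3′). Let $X=\mathbb R$, $\Lambda=\{0\}$, $\alpha(x)=1+x^2$ and
$$G(x,y)=x(y-x)+\alpha(x)\Big(\sqrt{(y-x)^2+\alpha(x)^{-4}}-\alpha(x)^{-2}\Big).$$
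Hypotheses (H1) and (H2) are clear. The second term of $G$ is at most $\frac12\alpha(x)^3(y-x)^2\le2(1+x^6)(y-x)^2$. Also
$$2(x^7-y^7)(x-y)-(x^6+y^6)(x-y)^2=(x^2-y^2)(x^6-y^6)\ge0.$$
Hence (H3) holds with $\kappa=1$, $s=2$ and $K(x)=4x+4x^7$.

The derivative of $G(x,\cdot)$ at $x$ equals $x$, so $S(q)=\{q\}$ for every $q$. But $\alpha(x)\ge|x|$ gives $G(x,y)\ge-1/\alpha(x)$ for all $y$. Thus $x_n=n$ is an approximating sequence for $q=0$, and the family is not well-posed there.
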